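# OPTIMAL LINEAR AGGREGATION OF SPECTRAL ESTIMATES FROM AN ENSEMBLE OF ANY SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each of $M$ independent signals yields an arbitrary estimate of a common log spectrum at $n$ frequencies. Bunea, Ombao and Auguste regress each log periodogram on the other $M-1$ estimates and average the fits. They bound the risk of this average by the risk of a leave-one-out linear oracle plus $\sigma^2(M-1)/n$. We prove, for the same estimator and under no further assumptions, that the remainder is at most $2\sigma^2\min(M-1,n)/(Mn)$, which is below $2\sigma^2/n$ for every $M$. No procedure can improve this remainder by more than a factor $\pi^2/3$. We also show that the oracle cannot be replaced by the best linear combination of all $M$ estimates: the minimax remainder is then of order $1/M$, however large $n$ is. The remainder $O(1/n)$ holds with high probability, without a logarithm of $M$, and it holds for stationary Gaussian signals without the usual independence approximation for the periodogram. Finally, when $M\ge3$, one rate optimal estimate is enough to make a variant of the aggregate rate optimal.

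*Keywords:* Cross-fitting; Linear aggregation; Log periodogram; Minimax lower bound; Oracle inequality; Replicated time series.

## 1. Introduction

Repeated recordings of one stationary process are common in neuroscience and seismology. The spectrum is often estimated from each recording separately, and the estimates may differ widely in quality. One would like to combine them with weights learned from the same recordings. This paper determines how much risk is added by having to learn the weights.

Let $\mathbf X^{(1)},\dots,\mathbf X^{(M)}$, $M\ge2$, be independent records of even length $T$ from a centered stationary process. The process has absolutely summable autocovariance $\gamma$ and positive spectrum $g(\nu)=\sum_\tau\gamma(\tau)e^{-2\pi i\nu\tau}$. The target is $f=\log g$ at the frequencies $\nu_k=k/T$, $1\le k\le n=T/2-1$. Put

$$I_k^{(m)}=\frac1T\Big|\sum_{t=1}^TX_t^{(m)}e^{-2\pi i\nu_kt}\Big|^2,\qquad Y_k^{(m)}=\log I_k^{(m)}+\gamma_0,$$

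where $\gamma_0=0.5772\ldots$ is Euler's constant. The customary approximation (see Brockwell and Davis, 1991) is the regression model

$$Y_k^{(m)}=f(\nu_k)+\varepsilon_k^{(m)}.\tag{1.1}$$

Its errors are independent copies of $\log\mathcal E+\gamma_0$, with $\mathcal E$ standard exponential. They have mean zero and variance $\sigma^2=\pi^2/6$.

Let $\hat f_j$ be any estimate computed from signal $j$. Write $f_\lambda=\sum_j\lambda_j\hat f_j$ and $\|v\|_n^2=n^{-1}\sum_kv(\nu_k)^2$. Bunea, Ombao and Auguste (2006), henceforth BOA, form $M$ partial aggregates by leave-one-out least squares and take their average $\hat f$. Their main result, Theorem 2.1, gives in model (1.1)

$$E\|\hat f-f\|_n^2\le\frac1M\sum_{m=1}^M\inf_{\lambda:\lambda_m=0}E\|f_\lambda-f\|_n^2+\sigma^2\frac{M-1}{n}.\tag{1.2}$$

They deduce, for fixed $M$, that $\hat f$ is minimax adaptive if two of the $\hat f_j$ are.

The remainder in (1.2) is the right one for a single partial aggregate. We show that for the final estimator it is too large by a factor of at least $M/2$. Each new signal adds a weight to be learned, but it also adds $n$ observations to learn from. The two effects cancel, even though the observations are reused and the estimates are arbitrary.

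Section 2.1 recalls the algorithm. Section 2.2 reviews earlier work and gives the new oracle inequality (Theorem 2.1), two minimax results (Theorem 2.2) and a deviation bound (Theorem 2.3). Section 2.3 derives rates of convergence. Section 3 removes the approximation (1.1) for Gaussian signals, and Section 4 concludes. The theorems are proved in the Appendix. Since $\hat f$ is unchanged, we refer to BOA for simulations and a data example.

## 2. Leave-one-out least squares aggregation

### 2.1. The algorithm

We identify a function with the vector of its values at $\nu_1,\dots,\nu_n$. The Euclidean norm is $|v|$, so $|v|^2=n\|v\|_n^2$. The procedure of BOA has three steps.

1. Compute $\hat f_j$ from signal $j$, for $j=1,\dots,M$.
2. Let $P_m$ be the orthogonal projection onto the span of $\{\hat f_j:j\ne m\}$. The $m$-th partial aggregate is $\tilde f^{(m)}=P_mY^{(m)}$.
3. Return $\hat f=M^{-1}\sum_m\tilde f^{(m)}$.

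For a nonempty set $B\subseteq\{1,\dots,M\}$ we also write $\hat f_B=|B|^{-1}\sum_{m\in B}\tilde f^{(m)}$.

### 2.2. The optimal price of aggregation

Linear aggregation was formulated by Nemirovski (2000). With $M$ fixed functions and $n$ observations, the optimal remainder, or price, is of order $\min(M,n)/n$; see Tsybakov (2003), Bunea, Tsybakov and Wegkamp (2007) and Rigollet and Tsybakov (2011). Bellec (2018) and Peng (2026) allow the candidates and the weights to be computed from the same sample, provided that the candidates are affine in the data. Aggregation of spectral estimates from one time series is studied by Chang and Politis (2014) and Butucea, Delmas, Dutfoy and Fischer (2017).

Averages over several splits of the data appear in Rigollet and Tsybakov (2007) and Maillard, Arlot and Lerasle (2021). As in BOA, their oracle inequalities pass from one split to the average by convexity, which leaves the remainder unchanged. Ignatiadis, Saha, Sun and Muralidharan (2023) regress each of $M$ replicates on the order statistics of the others, also with a remainder of order $M/n$. Ren, Patil, Dominici, Parmigiani and Trippa (2020) compare the stacking of study-specific predictors with an asymptotic oracle. For the different task of estimating a risk, Kale, Kumar and Vassilvitskii (2011) show that averaging over folds reduces the variance if the learner is stable. We know of no earlier improvement of (1.2) for arbitrary estimates.

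We work under a condition that is much weaker than (1.1).

**Condition (A).** The pairs $(Y^{(m)},\hat f_m)$, $1\le m\le M$, are independent. Moreover $Y^{(m)}=f+\beta^{(m)}+\varepsilon^{(m)}$, where $\beta^{(m)}$ is nonrandom, $E\varepsilon^{(m)}=0$, and $E\langle v,\varepsilon^{(m)}\rangle^2\le\sigma^2|v|^2$ for all $v\in\mathbb R^n$.

Model (1.1) satisfies (A) with $\beta^{(m)}=0$. Define

$$L_m=\min_{\lambda:\lambda_m=0}\|f_\lambda-f\|_n^2,\qquad\bar L=\frac1M\sum_{m=1}^ML_m,\qquad r=\min(M-1,n).$$

The minimum is taken before the expectation, so $E\bar L$ is no larger than the first term on the right of (1.2).

**Theorem 2.1.** *Assume (A).*

*(a) If all $\beta^{(m)}$ vanish, then*

$$E\|\hat f-f\|_n^2\le E\bar L+\frac{2\sigma^2r}{Mn}\le E\bar L+\frac{2\sigma^2}{n}.$$

*(b) In general, for every nonempty $B$,*

$$E\|\hat f_B-f\|_n^2\le\frac1{|B|}\sum_{m\in B}\Big(EL_m+\|\beta^{(m)}\|_n^2\Big)+\frac{2\sigma^2r}{|B|\,n}.$$

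The proof starts from the fact that the loss of an average equals the average loss minus the spread of its members. This is the ambiguity decomposition of Krogh and Vedelsby (1995). Any two partial aggregates share $M-2$ regressors, and these are independent of both responses. The spread within their span can therefore be computed. It cancels all but a fraction $2/M$ of the remainder in (1.2).

*Remark 1.* Under (A), the constant 2 is sharp for $\hat f$, for every fixed $M$. Let $i_1,\dots,i_M$ be independent and uniform on $\{1,\dots,n\}$, and let $e_i$ be the coordinate vectors. Take

$$f=0,\qquad \hat f_m=e_{i_m},\qquad Y^{(m)}=\sigma\sqrt n\,(e_{i_m}-\mathbf 1/n).$$

Then (A) holds with $\beta^{(m)}=0$, and $\bar L=0$. As $n\to\infty$, exactly one pair of indices coincides with probability $(1+o(1))\binom M2/n$. The corresponding $e_i$ then lies in the range of every $P_m$, so the $i$-th coordinate of $\hat f$ is $\sigma\sqrt n(2/M-1/n)$. Hence the risk is at least $(1+o(1))\,2\sigma^2(M-1)/(Mn)$.

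*Remark 2.* If each signal supplies $d$ curves, for instance one for each of $d$ bandwidths, the same proof applies with $r=\min\{d(M-1),n\}$. The price of combining these $dM$ curves is then at most $2\sigma^2d/n$.

We next ask whether another method could have a smaller price, or could compete with all linear combinations. An *aggregation rule* $\hat u$ is any measurable function of the $2M$ vectors $Y^{(m)},\hat f_m$. Like $\hat f$, it sees the estimates but not the procedures that produced them. In model (1.1) define

$$\Delta^{\rm loo}=\inf_{\hat u}\sup\Big\{E\|\hat u-f\|_n^2-\frac1M\sum_{m}\inf_{\lambda:\lambda_m=0}E\|f_\lambda-f\|_n^2\Big\},$$

$$\Delta^{\rm all}=\inf_{\hat u}\sup\Big\{E\|\hat u-f\|_n^2-\inf_{\lambda\in\mathbb R^M}E\|f_\lambda-f\|_n^2\Big\}.$$

The suprema run over all $f\in\mathbb R^n$ and all measurable maps $Y^{(j)}\mapsto\hat f_j$. This is the class for which (1.2) is stated.

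**Theorem 2.2.** *For all $M\ge2$ and $n\ge1$,*

$$\text{(a)}\quad\frac{r}{Mn}\le\Delta^{\rm loo}\le\frac{\pi^2}{3}\,\frac{r}{Mn},\qquad\qquad\text{(b)}\quad\frac1{56M}\le\Delta^{\rm all}\le\frac{\pi^2}{6M}.$$

*Remark 3.* By (a), the minimax price is of order $1/\max(M,n)$, and $\hat f$ attains it. By (b), no rule has a price against the full linear oracle that tends to zero with $n$ at fixed $M$. This differs from the classical theory with fixed candidates, where that price does tend to zero.

The price remains free of $M$ if we ask for a bound with high probability.

**Theorem 2.3.** *Assume (A) with all $\beta^{(m)}=0$. Suppose that $E\exp\langle v,\varepsilon^{(m)}\rangle\le\exp(s^2|v|^2/2)$ for all $v$ and $m$. Then for every $x>0$, with probability at least $1-2e^{-x}$,*

$$\|\hat f-f\|_n^2\le\bar L+\frac{C_0s^2x}{n},$$

*where $C_0$ is an absolute constant. One may take $C_0=3050$.*

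The errors in (1.1) are not sub-Gaussian. They are covered by Theorem 3.1(b) below.

*Remark 4.* Sums of leave-one-out terms also arise for uniformly stable algorithms. There the deviation bound of Bousquet, Klochkov and Zhivotovskiy (2020) contains a logarithm of the number of terms. Nguyen-Cung and Nguyen (2026a) removed it by passing to two copies of the data and counting the fixed points of a random map of the cube; see also their Hilbert space results (2026b). We borrow this device. Our summands $P_m\varepsilon^{(m)}$ are not uniformly stable, so we use it in a form that needs only moments of their increments. We bound those moments using the fact that replacing $k$ signals changes $P_m$ by a matrix of rank at most $2k$.

### 2.3. Rates of convergence

For $M\ge3$ we introduce a variant of Step 3. Partition $\{1,\dots,M\}$ into fixed sets $B_1,B_2,B_3$, each of size at least $\lfloor M/3\rfloor$. Let $\check f$ be the midpoint of a closest pair among $\hat f_{B_1},\hat f_{B_2},\hat f_{B_3}$.

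**Corollary 2.4.** *Assume (A) with all $\beta^{(m)}=0$.*

*(a) If two of the $\hat f_j$ have risk at most $\delta$, then $E\|\hat f-f\|_n^2\le\delta+2\sigma^2/n$.*

*(b) If $k\ge2$ of them satisfy $\|E\hat f_j-f\|_n^2\le b^2$ and $E\|\hat f_j-E\hat f_j\|_n^2\le v$, then $E\|\hat f-f\|_n^2\le b^2+v/(k-1)+2\sigma^2/n$.*

*(c) If $M\ge3$ and one of them has risk at most $\delta$, then $E\|\check f-f\|_n^2\le5\delta+40\sigma^2/n$.*

*Proof.* In (a), one of the two estimates remains when signal $m$ is removed, so $EL_m\le\delta$. In (b), at least $k-1$ remain, and by independence their average has risk at most $b^2+v/(k-1)$. Theorem 2.1(a) gives both claims.

For (c), suppose that the good index is in $B_3$, and put $d_i=\|\hat f_{B_i}-f\|_n$. Since $\lfloor M/3\rfloor\ge(M-1)/4$, Theorem 2.1(b) gives $Ed_i^2\le\delta+8\sigma^2/n$ for $i=1,2$. The closest pair contains $\hat f_{B_1}$ or $\hat f_{B_2}$, and its members are at most $d_1+d_2$ apart. Hence

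$$\|\check f-f\|_n^2\le\Big(\max(d_1,d_2)+\frac{d_1+d_2}2\Big)^2\le\frac52(d_1^2+d_2^2).$$

Taking expectations completes the proof. ∎

*Remark 5.* For $f$ of smoothness $\alpha$, take $\delta=O(n^{-2\alpha/(2\alpha+1)})$, the minimax rate for one signal. Inequality (1.2) transfers this rate to $\hat f$ only if $M=O(n^{1/(2\alpha+1)})$. Part (a) transfers it for every $M$, and part (c) needs one good estimate instead of two. Neither $\hat f$ nor $\check f$ uses $\alpha$.

Part (b) shows that further good signals improve the rate. Suppose that $k$ estimates have $b^2=O(h^{2\alpha})$ and $v=O(1/(nh))$ at the bandwidth $h=(kn)^{-1/(2\alpha+1)}$. If $k\le n^{1/(2\alpha)}$, then $\hat f$ has the pooled rate $(kn)^{-2\alpha/(2\alpha+1)}$, whatever the number and quality of the other estimates.

## 3. Stationary Gaussian signals

The log periodogram of an actual time series is biased, and its ordinates are dependent. For Gaussian signals, both effects can be absorbed in a remainder of order $1/n$. Put

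$$g_-=\min g,\qquad\kappa=\frac{\max g}{g_-},\qquad H=\frac1{g_-}\sum_{\tau\in\mathbb Z}\min(|\tau|,T)^{1/2}|\gamma(\tau)|.$$

**Theorem 3.1.** *Let the signals be independent records of a centered stationary Gaussian process with $g_->0$. Let $\hat f_j$ be any measurable function of $\mathbf X^{(j)}$.*

*(a) Condition (A) holds with $\sigma^2=\pi^2\kappa/2$ and $|\beta^{(m)}|\le H$. Consequently, for every $M\ge2$,*

$$E\|\hat f-f\|_n^2\le E\bar L+\frac{\pi^2\kappa+H^2}{n}.$$

*(b) There is an absolute constant $C$ such that for every $x\ge1$, with probability at least $1-3e^{-x}$,*

$$\|\hat f-f\|_n^2\le\bar L+\frac{C\kappa x^2+3H^2}{n}.$$

*Part (b) also holds in model (1.1), with $\kappa=1$ and $H=0$.*

The quantity $H$ is bounded in $T$ whenever $\sum_\tau|\tau|^{1/2}|\gamma(\tau)|<\infty$. This includes every causal and invertible ARMA process.

## 4. Conclusion

The leave-one-out aggregate of BOA pays at most $2\sigma^2/n$ for learning its weights, for any number of signals and any input estimates. Its price is minimax optimal up to a factor $\pi^2/3$, and no rule achieves a comparable price against the full linear oracle when $n$ is much larger than $M$. The order $1/n$ persists with high probability and for exact Gaussian time series. We have not determined the exact minimax constant in Theorem 2.2(a), and we do not claim that the dependence on $x$ in the deviation bounds is optimal.

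## Appendix

### Proof of Theorem 2.1

It suffices to prove (b). Let $N=|B|$. Sums run over indices in $B$, and $\sum_{l\ne m}$ runs over ordered pairs. For any vectors $z_m$,

$$\Big|\frac1N\sum_mz_m\Big|^2=\frac1N\sum_m|z_m|^2-\frac1{2N^2}\sum_{l\ne m}|z_m-z_l|^2.\tag{A.1}$$

Let $Q_{lm}$ be the projection onto the span of all the estimates other than $\hat f_l$ and $\hat f_m$. Then $A_{ml}=P_m-Q_{lm}$ is a projection of rank at most one, orthogonal to $Q_{lm}$. For a family of vectors $u=(u^{(m)})$ define

$$R(u)=\frac1N\sum_m|P_mu^{(m)}|^2-\frac1{2N^2}\sum_{l\ne m}|Q_{lm}(u^{(m)}-u^{(l)})|^2.\tag{A.2}$$

Put $\eta^{(m)}=\beta^{(m)}+\varepsilon^{(m)}$ and $z_m=P_mY^{(m)}-f$. By Pythagoras, $|z_m|^2=nL_m+|P_m\eta^{(m)}|^2$. Since $Q_{lm}P_m=Q_{lm}P_l=Q_{lm}$,

$$|z_m-z_l|\ge|Q_{lm}(z_m-z_l)|=|Q_{lm}(\eta^{(m)}-\eta^{(l)})|.$$

Thus (A.1) gives, for every realization of the data,

$$\|\hat f_B-f\|_n^2\le\frac1N\sum_mL_m+\frac{R(\beta+\varepsilon)}n.\tag{A.3}$$

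The projection $P_m$ is independent of $\varepsilon^{(m)}$, and $Q_{lm},\varepsilon^{(l)},\varepsilon^{(m)}$ are mutually independent. Hence $ER(\beta+\varepsilon)=ER(\beta)+ER(\varepsilon)$. Clearly $R(\beta)\le N^{-1}\sum_m|\beta^{(m)}|^2$. The same independence gives $E\langle\varepsilon^{(l)},Q_{lm}\varepsilon^{(m)}\rangle=0$, so

$$\begin{aligned}ER(\varepsilon)&=\frac1N\sum_mE|P_m\varepsilon^{(m)}|^2-\frac1{N^2}\sum_{l\ne m}E|Q_{lm}\varepsilon^{(m)}|^2\\&=\frac1{N^2}\sum_mE|P_m\varepsilon^{(m)}|^2+\frac1{N^2}\sum_{l\ne m}E|A_{ml}\varepsilon^{(m)}|^2\\&\le\frac{\sigma^2}{N^2}\sum_mE\Big(\operatorname{rank}P_m+\sum_{l\in B\setminus\{m\}}\operatorname{rank}A_{ml}\Big).\end{aligned}$$

The last step uses that $P_m$ and $A_{ml}$ are independent of $\varepsilon^{(m)}$.

For fixed $m$, choose a basis of the range of $P_m$ from among the $\hat f_j$, $j\ne m$. If $\hat f_l$ is not chosen, then $A_{ml}=0$. Hence $\sum_l\operatorname{rank}A_{ml}\le\operatorname{rank}P_m\le r$, and

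$$ER(\varepsilon)\le2\sigma^2r/N.\tag{A.4}$$

Taking expectations in (A.3) proves the theorem. ∎

### Proof of Theorem 2.2

The upper bound in (a) follows from Theorem 2.1. The upper bound in (b) is the risk of $M^{-1}\sum_mY^{(m)}$.

For the lower bounds we average over a prior. Write $f_k=f(\nu_k)$, $g_k=e^{f_k}$ and $Y=(Y^{(1)},\dots,Y^{(M)})$. In model (1.1), the variables $I_k^{(m)}=\exp(Y_k^{(m)}-\gamma_0)$ are independent exponentials with means $g_k$.

Let $\Gamma_a$ be a gamma variable with shape $a$ and scale 1, and let $\psi$ be the digamma function. Then $\log\Gamma_a$ has mean $\psi(a)$ and variance $\psi'(a)=\sum_{i\ge0}(a+i)^{-2}$. For $a>1$ this variance lies between $1/a$ and $1/(a-1)$. If the $g_k$ are a priori independent copies of $c/\Gamma_a$, then given $Y$ they are independent, with

$$g_k\sim\Big(c+\sum_mI_k^{(m)}\Big)\Big/\Gamma_{a+M}.\tag{A.5}$$

In particular, $f_k$ has posterior variance $\psi'(a+M)$.

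**Part (a).** Take the nonrandom estimates $\hat f_j=(1,j,\dots,j^{r-1},0,\dots,0)$. Any $M-1$ of them span $\mathbb R^r\times\{0\}$, so the oracle term vanishes for $f$ in this space. Put the prior above on the first $r$ coordinates. The Bayes risk is $r\psi'(a+M)/n\ge r/\{(a+M)n\}$. Now let $a\to0$.

**Part (b).** We arrange that the average of the estimates reveals either $g$ or a draw from its posterior, and that the rule cannot tell which.

*Step 1: the prior.* Let $b=7M$, $a=b+1$ and $c=e^{\psi(a)}$. Draw the following independently:

- $g_1,\dots,g_n$, distributed as $c/\Gamma_a$, so that $Ef_k=0$;
- a fair bit $J$;
- $\Lambda_1,\dots,\Lambda_n$, distributed as $\Gamma_{a+M}$;
- a standard Gaussian element $U=(u_1,\dots,u_M)$ of the space $\mathcal U=\{u\in(\mathbb R^n)^M:\sum_ju_j=0\}$.

Given these, generate $Y$ from (1.1). For $\theta>0$ set

$$v_{jk}=\begin{cases}g_k,&J=1,\\(c+MI_k^{(j)})/\Lambda_k,&J=0,\end{cases}\qquad\hat f_j=v_j-\frac cb\mathbf 1+\theta u_j,\qquad w=\frac1M\sum_jv_j.$$

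For fixed $(g,J,\Lambda,U)$, each $\hat f_j$ is a function of $Y^{(j)}$ alone. We have therefore defined a prior on the class in the supremum. The $u_j$ hide the individual $v_j$ and preserve their sum, as in additive secret sharing.

By (A.5), for either value of $J$, the conditional law of $w$ given $Y$ is the posterior law of $g$. Hence $J$ is independent of $(Y,w)$, and $w$ has the same marginal law as $g$.

*Step 2: the oracle.* Gamma integrals and the identity $\psi(b+1)-\psi(b)=1/b$ give

$$Eg_k=\frac cb,\qquad\operatorname{Var}g_k=\frac{c^2}{b^2(b-1)},\qquad\operatorname{Cov}(f_k,g_k)=\frac c{b^2}.$$

Given $J=1$, we have $\operatorname{Cov}(f_k,w_k)=c/b^2$. Given $J=0$, we have $E(w_k\mid g)=(c+Mg_k)/(8M)$, so the covariance is $c/(8b^2)$.

Equal weights $\lambda_j=t/M$ give $f_\lambda=t\{w-(c/b)\mathbf 1\}$. For each value of $J$, take $t$ to be the regression coefficient of $f_k$ on $w_k$. The prior mean of the oracle risk is then at most

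$$\psi'(a)-\frac12\Big(1+\frac1{64}\Big)\frac{b-1}{b^2}.\tag{A.6}$$

*Step 3: the Bayes risk.* Suppose first that only $(Y,w)$ is observed. Conditionally on it, $f$ equals $\log w$ with probability $1/2$. Otherwise $f$ follows its posterior given $Y$. So

$$E\operatorname{Var}(f_k\mid Y,w)=\tfrac12\psi'(a+M)+\tfrac14E\{\log w_k-E(f_k\mid Y)\}^2=\tfrac34\psi'(a+M).\tag{A.7}$$

An aggregation rule is a function of $(Y,w,V_\theta)$, where $V_\theta=(u_j+(v_j-w)/\theta)_j\in\mathcal U$. Given $(g,J,\Lambda,Y)$, the vector $V_\theta$ is a standard Gaussian element of $\mathcal U$ plus a shift that vanishes as $\theta\to\infty$. By dominated convergence, the total variation distance $\delta_\theta$ between the laws of $(f,Y,w,V_\theta)$ and $(f,Y,w,U)$ tends to zero.

Let $f^D$ be $f$ with its coordinates clipped to $[-D,D]$. Clipping both the rule and the target does not increase the loss, and it bounds the loss by $4D^2$. Since $U$ is independent of $(f,Y,w)$, every rule has average risk at least

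$$E\operatorname{Var}(f_1^D\mid Y,w)-4D^2\delta_\theta.$$

Let $\theta\to\infty$ and then $D\to\infty$. Because $f_1^D\to f_1$ in $L_2$, this bound converges to (A.7).

*Step 4: the difference.* We have

$$\psi'(a)-\psi'(a+M)=\sum_{i=1}^M\frac1{(b+i)^2}\le\frac1b-\frac1{b+M}=\frac1{8b},\qquad\psi'(a+M)\le\frac7{8b}.$$

Subtracting (A.6) from (A.7) and using $b\ge14$, we obtain

$$\Delta^{\rm all}\ge-\frac1{8b}-\frac7{32b}+\frac{65}{128}\,\frac{b-1}{b^2}=\frac{21-65/b}{128\,b}\ge\frac1{8b}=\frac1{56M}.\qquad∎$$

### Proof of Theorem 2.3

We need two lemmas. The first is a standard Gaussian linearization. Throughout, $h$ is a standard Gaussian vector independent of everything else.

**Lemma A.1.** *Suppose that $Ee^{\langle v,\zeta\rangle}\le e^{s^2|v|^2/2}$ for all $v$. Let $D$ be a nonrandom symmetric matrix of operator norm at most 1. If $t^2s^2\le1/2$, then*

$$Ee^{t^2|D\zeta|^2/2}=Ee^{t\langle h,D\zeta\rangle}\le\exp(t^2s^2\operatorname{tr}D^2).$$

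*Proof.* Integrating over $h$ first gives the equality. Integrating over $\zeta$ first gives the bound $Ee^{t^2s^2|Dh|^2/2}=\det(\mathrm{Id}-t^2s^2D^2)^{-1/2}$. Now use $(1-y)^{-1/2}\le e^y$ for $0\le y\le1/2$. ∎

The second lemma combines the fixed point count of Nguyen-Cung and Nguyen (2026a) with the lower bound of de Caen (1997) for the probability of a union. For $\xi\in\{-1,1\}^M$, let $\xi^K$ be $\xi$ with the signs in the set $K$ reversed.

**Lemma A.2.** *Let $a_1,\dots,a_M$ be real functions on $\{-1,1\}^M$, and put*

$$\rho(\xi)=\sum_{K\subseteq\{1,\dots,M\}}\ \prod_{m\in K}2\,|a_m(\xi)-a_m(\xi^K)|,$$

*where the empty product is 1. Then*

$$2^{-M}\sum_\xi\frac{\exp\{\sum_m\xi_ma_m(\xi)\}}{\rho(\xi)\prod_m\cosh a_m(\xi)}\le1.$$

*Proof.* Let $W_1,\dots,W_M$ be independent, with the symmetric distribution function $F(t)=e^t/(2\cosh t)$. Let $\Omega_\xi$ be the event that $\xi_mW_m<\xi_ma_m(\xi)$ for all $m$. Let $\mathcal N$ be the number of these events that occur. Then

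$$P(\Omega_\xi)=2^{-M}\frac{\exp\{\sum_m\xi_ma_m(\xi)\}}{\prod_m\cosh a_m(\xi)}.$$

By Jensen's inequality,

$$1\ge P(\mathcal N\ge1)=\sum_\xi P(\Omega_\xi)E(\mathcal N^{-1}\mid\Omega_\xi)\ge\sum_\xi\frac{P(\Omega_\xi)}{E(\mathcal N\mid\Omega_\xi)}.$$

Given $\Omega_\xi$, the $W_m$ remain independent. The event $\Omega_{\xi^K}$ requires $\xi_mW_m>\xi_ma_m(\xi^K)$ for every $m\in K$. Each of these requirements has conditional probability

$$\Big(1-\frac{F(\xi_ma_m(\xi^K))}{F(\xi_ma_m(\xi))}\Big)_+\le2|a_m(\xi)-a_m(\xi^K)|,$$

because $\log F$ is 2-Lipschitz. Multiplying over $m\in K$ and summing over $K$ gives $E(\mathcal N\mid\Omega_\xi)\le\rho(\xi)$. ∎

We turn to the theorem. Take $B=\{1,\dots,M\}$. By (A.3) and Markov's inequality, it is enough to prove

$$E\exp\{R(\varepsilon)/(3050s^2)\}\le2.\tag{A.8}$$

By homogeneity we may assume $s=1$.

*Step 1: reduction to one vector.* Apply (A.1) to $z_m=P_mu^{(m)}$. Split $z_m-z_l$ into its components in the range of $Q_{lm}$ and orthogonal to it. This gives

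$$R(u)=\Big|\frac1M\sum_mP_mu^{(m)}\Big|^2+\frac1{2M^2}\sum_{l\ne m}|A_{ml}u^{(m)}-A_{lm}u^{(l)}|^2.\tag{A.9}$$

In particular, $R$ is a nonnegative quadratic form. Also $R(\varepsilon)\le|Z|^2+2V$, where

$$Z=\frac1M\sum_mP_m\varepsilon^{(m)},\qquad V=\frac1{M(M-1)}\sum_{l\ne m}|A_{ml}\varepsilon^{(m)}|^2.$$

Convexity and Lemma A.1, applied given $A_{ml}$ with $t^2=1/2$, show that $Ee^{V/4}\le e^{1/2}<2$. By convexity again, (A.8) will follow from

$$E\exp(|Z|^2/3042)\le2.\tag{A.10}$$

*Step 2: two copies.* For each $m$ take two independent copies $(\varepsilon_m^{\pm},\hat f_m^{\pm})$ of $(\varepsilon^{(m)},\hat f_m)$, independently over $m$. Let $\xi$ be an independent uniform sign vector. Let $P_m(\xi)$ be the projection onto the span of $\{\hat f_j^{\xi_j}:j\ne m\}$, and put

$$\zeta_m=\varepsilon_m^+-\varepsilon_m^-,\qquad Z^*=\frac1M\sum_m\xi_mP_m(\xi)\zeta_m.$$

Each $\zeta_m$ satisfies the hypothesis of Lemma A.1 with $s^2=2$. Since $\xi_m\zeta_m=\varepsilon_m^{\xi_m}-\varepsilon_m^{-\xi_m}$, the conditional mean of $Z^*$ given $\xi$ and the copies selected by $\xi$ has the law of $Z$. By Jensen's inequality it suffices to prove (A.10) for $Z^*$.

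Let $t_0=1/13$ and $a_m(\xi)=(t_0/M)\langle h,P_m(\xi)\zeta_m\rangle$. Then $\sum_m\xi_ma_m(\xi)=t_0\langle h,Z^*\rangle$ and $t_0^2/18=1/3042$. Apply Lemma A.2 conditionally on $h$ and all the copies. Hölder's inequality with three equal exponents then gives

$$Ee^{|Z^*|^2/3042}=Ee^{t_0\langle h,Z^*\rangle/3}\le\{E\rho(\xi)\}^{1/3}\Big\{E\prod_m\cosh a_m(\xi)\Big\}^{1/3}.\tag{A.11}$$

*Step 3: the first factor.* Fix a set $K$ of size $k\ge1$ and an index $m\in K$. Put $D=P_m(\xi)-P_m(\xi^K)$. Each of these two projections is the sum of the projection onto the span of $\{\hat f_j^{\xi_j}:j\notin K\}$ and a projection of rank at most $k-1$. So $D$ has operator norm at most 1, and $\operatorname{tr}D^2\le2(k-1)$. Moreover $D$ is independent of $(h,\zeta_m)$.

For $X=\langle h,D\zeta_m\rangle$, Lemma A.1 gives $Ee^{\pm X/2}\le e^{k-1}$. Therefore

$$E|X|^k\le2^kk!\,Ee^{|X|/2}\le(2e)^kk!.$$

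By Hölder's inequality over $m\in K$,

$$E\rho(\xi)\le\sum_{k=0}^M\binom Mk\Big(\frac{2t_0}M\Big)^k(2e)^kk!\le\frac1{1-4et_0}<7.$$

*Step 4: the second factor.* Let $S$ be a sum of $M$ further independent uniform signs, so that $\cosh^Ma=Ee^{Sa}$ for real $a$. Apply Lemma A.1 given $S$ and $P_m(\xi)$, with $t=t_0S/M$ and $\operatorname{tr}P_m(\xi)\le M$. Then apply it to the scalar $S/\sqrt M$, with $s=1$ and $t=2t_0$. This gives

$$E\cosh^Ma_m(\xi)\le Ee^{2t_0^2S^2/M}\le e^{4t_0^2}<8/7.$$

By Hölder's inequality, $E\prod_m\cosh a_m(\xi)<8/7$. The right side of (A.11) is thus at most $8^{1/3}=2$, which proves (A.10). ∎

### Proof of Theorem 3.1

We consider one signal and omit the index $m$. The covariance matrix $\Sigma$ of $\mathbf X$ has its eigenvalues in $[g_-,\kappa g_-]$. Let $F_k$ be the $T\times2$ matrix with rows $\sqrt{2/T}\,(\cos2\pi\nu_kt,\ \sin2\pi\nu_kt)$. The $2n$ columns of $F_1,\dots,F_n$ are orthonormal. Put $G_k=F_k^\top\mathbf X$ and $\Sigma_k=\operatorname{Cov}G_k$. Then $I_k=|G_k|^2/2$, and

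$$\operatorname{Cov}(G_1,\dots,G_n)\preceq\kappa g_-\mathrm{Id}\preceq\kappa\operatorname{diag}(\Sigma_1,\dots,\Sigma_n).$$

For centered jointly Gaussian vectors satisfying this matrix inequality, Theorem 1(i) of Chen, Dafnis and Paouris (2015) states that

$$E\prod_k\phi_k(G_k)\le\prod_k\{E\phi_k(G_k)^\kappa\}^{1/\kappa}\tag{A.12}$$

for all nonnegative measurable $\phi_k$.

Suppose that $\chi_k=\chi_k(G_k)$ is centered and has a finite moment generating function near zero. Take $\phi_k=e^{tv_k\chi_k}$ in (A.12) and compare the terms of order $t^2$ as $t\to0$. We get

$$E\Big(\sum_kv_k\chi_k\Big)^2\le\kappa\sum_kv_k^2E\chi_k^2.\tag{A.13}$$

*Step 1: the variance.* Let $p^2\ge q^2$ be the eigenvalues of $\Sigma_k$, with $p,q>0$. In polar coordinates,

$$I_k=\mu_k\,\mathcal E\,|1+\varrho e^{i\Phi}|^2,\qquad\mu_k=\Big(\frac{p+q}2\Big)^2,\qquad\varrho=\frac{p-q}{p+q},$$

where $\mathcal E$ is standard exponential and $\Phi$ is an independent uniform angle. The variable

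$$\log|1+\varrho e^{i\Phi}|^2=2\sum_{j\ge1}(-1)^{j+1}\varrho^j\frac{\cos j\Phi}j$$

has mean zero and variance at most $\pi^2/3$. Hence $EY_k=\log\mu_k$, and $\varepsilon_k=Y_k-\log\mu_k$ has variance at most $\pi^2/2$. By (A.13), the variance condition in (A) holds with $\sigma^2=\pi^2\kappa/2$.

Since $\sin^2\Phi\le|1+\varrho e^{i\Phi}|^2\le4$, we also see that $Ee^{|\varepsilon_k|/4}$ is bounded by an absolute constant.

*Step 2: the bias.* We use the classical comparison of $\Sigma$ with a circulant matrix. Let $\Sigma^\circ_{st}=\sum_{j\in\mathbb Z}\gamma(s-t+jT)$, so that $\Sigma^\circ F_k=g(\nu_k)F_k$. Then $\Sigma^\circ-\Sigma=\sum_\tau\gamma(\tau)N_\tau$. Here $N_\tau$ is the indicator matrix of the pairs $(s,t)$ with $s-t\equiv\tau\pmod T$ and $s-t\ne\tau$. There are $\min(|\tau|,T)$ such pairs. The triangle inequality for the Frobenius norm gives

$$\sum_k\|\Sigma_k-g(\nu_k)\mathrm{Id}\|_F^2\le\|\Sigma-\Sigma^\circ\|_F^2\le g_-^2H^2.$$

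The number $\mu_k$ lies between the eigenvalues of $\Sigma_k$, and both $\mu_k$ and $g(\nu_k)$ are at least $g_-$. So $\beta_k=\log\mu_k-\log g(\nu_k)$ satisfies $|\beta_k|\le\|\Sigma_k-g(\nu_k)\mathrm{Id}\|_F/g_-$. Thus $|\beta|\le H$, and (a) follows from Theorem 2.1(b).

*Step 3: deviations.* Below, $C$ denotes absolute constants. Let $\varepsilon_k'$ be $\varepsilon_k\mathbf 1\{|\varepsilon_k|\le8x\}$ minus its mean, and let $\varepsilon''=\varepsilon-\varepsilon'$. Then

$$E(\varepsilon_k'')^2\le e^{-x}E\big(\varepsilon_k^2e^{|\varepsilon_k|/8}\big)\le Ce^{-x}.$$

For $|t|\le1/8$, Taylor's formula and the bound $|\varepsilon_k'|\le|\varepsilon_k|+E|\varepsilon_k|$ give $Ee^{t\varepsilon_k'}\le e^{Ct^2}$. For $|t|>1/8$, the bound $|\varepsilon_k'|\le16x$ gives $Ee^{t\varepsilon_k'}\le e^{128xt^2}$. Since $x\ge1$, (A.12) and (A.13) yield

$$Ee^{\langle v,\varepsilon'\rangle}\le e^{C\kappa x|v|^2},\qquad E\langle v,\varepsilon''\rangle^2\le C\kappa e^{-x}|v|^2.$$

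Apart from such moment bounds, (A.4) and (A.8) use only that the errors are centered and that the pairs of errors and estimates are independent across signals. They therefore apply to $\varepsilon''$ and $\varepsilon'$ respectively. By Markov's inequality, $R(\varepsilon'')\le C\kappa$ outside an event of probability $e^{-x}$, and $R(\varepsilon')\le C\kappa x^2$ outside an event of probability $2e^{-x}$.

By (A.9), $R$ is a nonnegative quadratic form, so

$$R(\beta+\varepsilon)\le3\{R(\beta)+R(\varepsilon')+R(\varepsilon'')\}.$$

Since $R(\beta)\le H^2$, part (b) follows from (A.3). In model (1.1) we have $\beta=0$, and independence gives (A.12) and (A.13) with $\kappa=1$. The same argument then applies. ∎
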